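# Exact Distributed Average Consensus in Õ(Bn^{8/7}) Steps on Oblivious Time-Varying Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ nodes that hold $b$-bit integers and communicate over undirected time-varying graphs, whose union over each window of $B$ steps is connected. With short messages, the published time bounds for computing the average are quadratic in $n$, up to logarithmic factors. We give a randomized algorithm that computes the exact average at every node, with high probability, in $\tilde O(Bn^{8/7})$ steps. The graph sequence is arbitrary, but must be independent of the algorithm's random choices. The nodes know $n$ and $B$, may use polynomial memory, and exchange $O(\log^2 n)$ rounds of $O(b+\log n)$-bit messages per step. The algorithm combines random walks with Metropolis weights, unacknowledged transfers between distant nodes, and a coded broadcast that repairs the transfers that fail.

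*Key words:* Average consensus; Distributed computing; Metropolis algorithm; Time-varying graphs.

## 1 Introduction

We consider nodes $\mathcal N=\{1,\dots,n\}$, where node $i$ starts with a $b$-bit integer $x_i(0)$. Every node must compute $(1/n)\sum_i x_i(0)$. At time $t=0,1,2,\dots$, communication is possible along a set $\mathcal E(t)$ of undirected edges, which the nodes do not know in advance. We make three assumptions.

- **A1.** The graph $(\mathcal N,\cup_{jB\le t<(j+1)B}\,\mathcal E(t))$ is connected for every $j\ge0$. The sequence is *oblivious*, i.e., it is fixed before the algorithm makes any random choice.
- **A2.** The nodes know $n$, $B$, $b$ and the time $t$. They have private random bits and polynomial memory.
- **A3.** A time step allows $C\log^2 n$ rounds of communication, for a sufficiently large constant $C$. In each round, a node may send $O(b+\log n)$ bits to each current neighbor.

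The question is how many steps are needed.

Xiao, Boyd and Lall [22] introduced the time-varying Metropolis weights, which take two rounds per step to compute, and proved convergence under joint connectivity. When every graph is connected, these weights reach accuracy $\epsilon$ in $O(n^2\log(1/\epsilon))$ steps [3]. Under A1, the load balancing method of [16] takes $O(Bn^2\log(1/\epsilon))$ steps. Quadratic time is necessary for smooth iterations with one scalar state [18], and for load balancing along matchings [5]; see also [9]. Acceleration is possible on fixed graphs [17] and on slowly varying ones [7].

The same barrier appears in distributed computing. When every graph is connected, long messages allow linear time, even without identifiers [4]. With logarithmic messages, exact sums and counts take $O(n^2)$ rounds by [13], and network coding saves a logarithmic factor [11]. The extra rounds in A3 improve these bounds only by polylogarithmic factors. Randomized estimators [15,13] give an approximate answer in nearly linear time, but at a cost polynomial in $1/\epsilon$.

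In this note we show that, under A1–A3, the exact average can be computed with high probability in $\tilde O(Bn^{8/7})$ steps. Here $\tilde O$ hides factors polylogarithmic in $n$.

The algorithm does not preserve the sum at every step. A node may hand its value to a distant node without learning whether it arrived. We show that this can be arranged, on any sequence satisfying A1, so that few transfers fail and every failure leaves a record at the intended receiver. The records are then collected and the sum is restored.

## 2 The algorithm

Throughout, $n$ is large, and $C$ denotes a sufficiently large constant that may differ between uses. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$, where $c$ can be made as large as needed. Every node draws a random identifier of $C\log n$ bits; these are distinct w.h.p.

In §3.1 we replace each time step by a short sequence of matchings. A matched pair of nodes is called a *meeting*, and can exchange $O(\log n)$ rounds of messages. The meetings from one window of $B$ steps form a *period*. The meetings of each period form a connected graph on $\mathcal N$.

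We use two basic operations.

- In *flooding*, the two nodes of a meeting both keep the smaller of their messages. The smallest message reaches every node within $n$ periods.
- In *shuffling*, every node has a register, and the two nodes of a meeting swap the contents of their registers with probability $1/2$.

The Metropolis weight of an edge in a matching is $1/2$. Thus the content of each register performs the random walk defined by the time-varying Metropolis weights.

Certain nodes, called *holders*, keep part of the total in an *account*. The algorithm has three stages.

**Stage 1: concentration.** Let $R_0=\lceil n^{4/7}\rceil$. Each node becomes a holder with probability $p_0=C\log n/R_0$. Every node puts its initial value in its register, and the registers are shuffled for $CR_0^2\log n$ periods. Whenever a holder finds a value in its register, it moves that value to its account.

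**Stage 2: transfers.** This stage keeps a bound $k$ on the number of holders, initially $\lceil2p_0n\rceil$. It runs $C\log n$ *phases*, replaces $k$ by $\lceil k/2\rceil$, and repeats until $k\le n^{2/7}$. A phase consists of $J$ *legs* of $6a$ periods each, where

$$a=\lceil 20n/k\rceil,\qquad J=k\lceil n^{1/7}\rceil. \tag{1}$$

Each node that is a holder at the start of the phase owns a *channel*. Channels are ordered by their owners' identifiers. On each channel, every node is in state 0 (nothing), 1 (call) or 2 (decision), and starts in state 0. The rules are as follows.

1. Each holder picks a leg uniformly at random, and is a *sender* or a *receiver* with probability $1/2$ each. Every other node is a receiver with probability $1/a$. All these choices are independent.
2. At the start of its leg, a holder sets its own state on its channel to 1. At the end of that leg, all nodes reset this channel to 0, except the holder, which sets its state to 2.
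3. In a meeting, the two nodes find the *first* channel on which their states differ, if there is one. On that channel only, the node with the lower state copies the higher state, together with any contents.
4. A receiver $v$ that gets the call of holder $i$ creates the *reply* $(i,v)$. Replies are flooded, and are erased at the end of each leg. Within a meeting, replies are exchanged after rule 3, so a new reply is passed on at once.
5. If a sender $i$ has a reply $(i,v)$ at the end of its leg, its decision contains $v$ and the value of its account. The sender empties its account, ceases to be a holder, and remembers the transfer. All other decisions are empty. If $v$ gets a decision addressed to it during the phase, it adds the value to its account and is then a holder.
6. At the end of the phase, a receiver $v$ that got the call of $i$, but not the decision of $i$, records the *query* (phase number, $i$, $v$).

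The first differing channel is found by binary search on the identifiers, comparing random fingerprints of the states. This takes $O(\log n)$ rounds.

**Stage 3: repair.** All queries are delivered to all nodes that have ever been holders, by the method of §3.4. A former sender that finds a query matching one of its transfers puts that value back in its account, and is a holder again. The same method then delivers all accounts to the node with the smallest identifier. This node adds them, and floods the sum.

Each stage runs for a predetermined number of periods. The three stages are run independently $C\log n$ times. Each node outputs the sum that it received most often, divided by $n$.

## 3 Convergence

The following is our main result.

**Theorem 1** *Under assumptions A1–A3, for any initial values, the algorithm stops after $\tilde O(Bn^{8/7})$ steps. With high probability, every node outputs $(1/n)\sum_{i=1}^n x_i(0)$ exactly.*

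Some remarks are in order.

- The degrees may be arbitrary, and no single graph needs to be connected.
- Real values in $[0,1]$ can be rounded to $b=O(\log(1/\epsilon))$ bits. This gives accuracy $\epsilon$ in the same number of steps, with messages of $O(\log(n/\epsilon))$ bits.
- Apart from the final division, $n$ is only used to set parameters, and a common estimate within a factor of two is enough. With such an estimate and $x_i(0)=1$, the algorithm counts the nodes exactly.

We first explain the reduction to matchings, and then analyze each stage. (The proof of Theorem 1 is completed in §3.5.)

### 3.1 Reduction to matchings

We use the decomposition by random shifts of Miller, Peng and Xu. For the distributed implementation of random shifts, see [8].

**Theorem 2 ([14])** *On any graph with at most $n$ nodes, $O(\log n)$ rounds of $O(\log n)$-bit messages suffice, w.h.p., to compute a random rooted spanning forest with the following properties. Every node knows its parent and its depth. The ends of any given edge lie in the same tree with probability at least $1/2$.*

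At each time step, the nodes compute $C\log n$ independent forests. In each forest, if node $u$ has children $c_1,\dots,c_d$, we replace these $d$ edges by the links

$$\{u,c_1\},\ \{c_1,c_2\},\ \dots,\ \{c_{d-1},c_d\}.$$

Node $u$ relays the messages between its children. A similar degree reduction is used in [10].

The links of a forest split into four matchings. The links $\{c_j,c_{j+1}\}$ are classified by the parity of $j$, and the links $\{u,c_1\}$ by the parity of the depth of $u$. Serving these matchings in turn, with $O(\log n)$ rounds for each, fits within A3.

For each window, fix a spanning tree of the union graph in A1, and one occurrence of each of its edges. With high probability, the ends of each such edge lie in a common tree of some forest at that time. Hence the meetings of every period form a connected graph, for any polynomial number of periods.

From now on we condition on the identifiers and the forests. The sequence of meetings is then fixed, and independent of all other random choices. We list the meetings of each matching in an arbitrary order.

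We also treat fingerprints as exact. They can err only when the compared objects differ, and this happens polynomially often in the executions analyzed below.

### 3.2 Metropolis walks

**Lemma 1** *Let $1\le R\le n$. Follow the content of one register through $R^2$ periods of shuffling. With probability at least $1/2$, its positions after $R,2R,\dots,R^2$ periods include at least $R/34$ distinct nodes.*

**Proof.** Let $p$ be the distribution of the position. A meeting $\{u,v\}$ replaces $p_u$ and $p_v$ by their mean, and so reduces $e=\|p\|_2^2$ by $(p_u-p_v)^2/2$.

We use the sorting argument of [16]. At the start of a period, sort the entries as $p_{(1)}\ge\dots\ge p_{(n)}$, and let $g_j=p_{(j)}-p_{(j+1)}$. Cut $j$ separates the first $j$ nodes from the others. Until a meeting crosses this cut, the entries stay at least $p_{(j)}$ on one side, and at most $p_{(j+1)}$ on the other. So if a meeting is the first to cross the cuts $j\in I$, its two entries differ by at least $\sum_{j\in I}g_j$. Every cut is crossed, so the period reduces $e$ by at least $\frac12\sum_jg_j^2$.

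Suppose $e\ge2/n$. Since $p_{(1)}\ge e$, the index $r=\lceil2/p_{(1)}\rceil$ is at most $n$, and $p_{(r)}\le1/r\le p_{(1)}/2$. By the Cauchy–Schwarz inequality,

$$\sum_jg_j^2\ \ge\ \frac{(p_{(1)}/2)^2}{r-1}\ \ge\ \frac{e^3}{8}.$$

Thus $e^{-2}$ grows by at least $1/8$ in the period. Starting from a unit vector, after $t$ periods we have $e\le\max\{2/n,(1+t/8)^{-1/2}\}$.

The same bound holds when the meetings are taken in reverse order. The matrix of each meeting is symmetric. Therefore an entry of a $t$-period transition matrix is the inner product of two such distributions, run for $\lfloor t/2\rfloor$ and $\lceil t/2\rceil$ periods. It follows that every entry is at most $4/\sqrt t$ for $1\le t\le n^2$.

Let $Z$ count the ordered pairs of the $R$ observation times at which the positions agree. Then

$$\mathbf E\,Z\le R+2R\sum_{j=1}^{R-1}\frac{4}{\sqrt{jR}}\le17R.$$

So $Z\le34R$ with probability at least $1/2$. The number of distinct positions is at least $R^2/Z$. ∎

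### 3.3 Transfers

Consider one phase. Let $K$ be the set of holders at its start, and assume that $|K|\le k$ and $k>n^{2/7}$.

We call a meeting *free for $i$* if, just before it, its two nodes agree on all channels preceding that of $i$. By rule 3, the state of channel $i$ spreads along exactly these meetings. We use two independence properties.

- The states depend on the chosen legs, but not on which nodes are senders or receivers. This is because every holder issues a call and a decision, whatever its role.
- The set of meetings free for $i$ depends only on the legs of the holders preceding $i$. This follows by induction on time from rules 2 and 3. In particular, this set is independent of the leg chosen by $i$.

**Lemma 2** *The expected number of queries recorded in a phase is at most $kn^{-1/7}$.*

**Proof.** Fix $i\in K$ and a node $v$, and condition on the legs of the other holders. For each leg $\ell$, let $A(\ell)$ be the set of nodes that can be reached from $i$ during leg $\ell$, along meetings free for $i$ taken in time order. These sets do not depend on the leg $\ell_i$ chosen by $i$.

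The call of $i$ reaches exactly the nodes of $A(\ell_i)$. Its decision is never erased during the phase, so it reaches all of $A(\ell)$ for every $\ell>\ell_i$. Thus $v$ gets the call and misses the decision only if $\ell_i$ is the *last* leg $\ell$ with $v\in A(\ell)$. This has probability at most $1/J$.

This event is independent of whether $v$ is a receiver. The expected number of receivers is at most $k/2+n/a\le k$. Summing over $i$ and $v$ gives at most $k^2/J\le kn^{-1/7}$. ∎

We next show that many senders get a reply. For a given period, consider the graph formed by the meetings free for $i$. We call $i$ *lonely* in that period if its component in this graph contains no other member of $K$.

**Lemma 3** *Fix the legs of all holders. Suppose that no other holder shares the leg of $i$, and that $i$ is lonely in at most $3a$ periods of this leg. Then there is a set $Q\ni i$, determined by the legs, with the following properties.*

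1. *If $Q\setminus\{i\}$ contains a receiver, then $i$ gets a reply.*
2. *Either $Q$ contains another member of $K$, or $|Q|\ge a+1$.*

**Proof.** Number the meetings of the leg in time order. Let $F_s$ be the set of nodes that have the call just before meeting $s$. Let $G_s$ be the set of nodes from which a message, held just before meeting $s$, can reach $i$ by the end of the leg along arbitrary meetings. Both sets contain $i$. The sets $F_s$ increase and the sets $G_s$ decrease. The two nodes of meeting $s$ are either both in $G_s$ or both outside it.

Let $Q$ consist of $i$ and all nodes $v$ that get the call in a meeting $s$ with $v\in G_s$. If such a node is a receiver, then by rule 4 its reply, or a smaller one, reaches $i$. All replies in this leg are for $i$. This proves property 1.

Since the sets $G_s$ decrease, we have $F_s\cap G_s\subset Q$ for every $s$. Call a period *quiet* if, during it, no node of $Q$ joins $F_s$ or leaves $G_s$. At most $2|Q|$ periods are not quiet.

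In a quiet period, $F_s\cap G_s$ is a constant set $U$. Suppose that a meeting $s=\{u,v\}$ in this period is free for $i$, with $u\in U$ and $v\notin U$. Then $v\in G_s$, so $v\notin F_s$. Hence $v$ gets the call in this meeting and belongs to $Q$, which contradicts quietness. So $U$, and therefore $Q$, contains the whole component of $i$ for that period.

There are at least $3a$ periods in which $i$ is not lonely. If one of them is quiet, then $Q$ contains another member of $K$. Otherwise $2|Q|\ge3a$. This proves property 2. ∎

**Lemma 4** *A phase never increases the number of holders. If $|K|\ge k/2$, then with probability at least $1/40$ it reduces this number by at least $k/40$.*

**Proof.** Each new holder receives a value from a different sender, which has ceased to be a holder. This proves the first claim.

Call a meeting *busy* if its nodes differ on some channel. Every busy meeting raises a state. The state of a node on a channel is raised at most twice. So the phase has at most $2nk$ busy meetings.

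Suppose a period has $\beta$ busy meetings. Deleting them from its connected graph of meetings leaves at most $\beta+1$ components. The remaining meetings are free for every holder, so at most $\beta+1$ holders are lonely. Thus, if $L_i$ is the number of periods of the phase in which $i$ is lonely, we always have

$$\sum_{i\in K}L_i\le2nk+6aJ. \tag{2}$$

The set of periods in which $i$ is lonely is independent of $\ell_i$. So the expected number of them in leg $\ell_i$ is $\mathbf E L_i/J$. By (1), (2) and Markov's inequality, the expected number of holders that are lonely in more than $3a$ periods of their own leg is at most

$$\frac{2nk}{3aJ}+2\le kn^{-1/7}+2.$$

The expected number of holders that share a leg is at most $k^2/J\le kn^{-1/7}$. Hence Lemma 3 applies to $|K|-o(k)$ holders in expectation.

Let $i$ be such a holder. The roles are independent of its set $Q$. If $Q$ contains another member of $K$, then with probability $1/4$, node $i$ is a sender and that member is a receiver. Otherwise, with probability at least $\frac12(1-(1-1/a)^a)\ge1/4$, node $i$ is a sender and $Q\setminus\{i\}$ contains a receiver.

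So the expected number of senders that cease to be holders is at least $(k/2-o(k))/4\ge k/10$. The expected number of new holders is at most $n/a\le k/20$. The net decrease lies in $[0,k]$ and has expectation at least $k/20$. This gives the second claim. ∎

The use of a random time to make the last message unlikely to matter is related to randomized coordinated attack [21].

### 3.4 Delivering the records

A *record* is a string of $O(b+\log n)$ bits that includes a unique key of $O(\log n)$ bits. Flooding $q$ records one at a time takes $nq$ periods. In this section we reduce this to $\tilde O(n\sqrt q)$, for a limited set of destinations. We assume throughout that $q=H^2\le n^{1/3}$, where $H$ is an integer.

A set of at most $q$ records can be written as a polynomial $f$ of degree less than $q$, over a finite field whose elements have $O(b+\log n)$ bits. A *packet* is a pair $(\alpha,f(\alpha))$. Any $q$ distinct packets determine $f$. A node that knows $f$ can create a fresh packet, by forming $\alpha$ from its identifier and a counter.

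Suppose that one node, the *source*, knows $f$. Let the *relays* be the source, a given set of at most $n/H$ *targets*, and a random set that includes each node independently with probability $1/H$. A relay is *informed* if it knows $f$. Let

$$D=\lceil CH\log n\rceil,\qquad M=4D.$$

Each node $u$ has a height $h_u$. An informed relay has height $M$, and an uninformed relay has height 0. Every other node keeps a stack of packets, initially empty, and its height is the size of its stack.

When $u$ and $v$ meet and $h_u\ge h_v+2$, one packet moves from $u$ to $v$. It is a fresh packet if $u$ is an informed relay, and the top packet of $u$ otherwise. A relay stores the packets that it receives, and becomes informed as soon as it has $q$ of them.

We call this procedure the *slide*. The movement rule comes from the Slide protocol of [1], and the encoding is standard information dispersal [19]. The random relays serve to keep the stacks at height $\tilde O(\sqrt q)$.

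**Lemma 5** *The following holds w.h.p., for any $\tau$ polynomial in $n$. After $\tau$ periods of the slide, either all relays are informed, or at least $\tau/5$ distinct packets are stored in the network. In particular, all relays are informed after $O(nH\log n)$ periods.*

**Proof.** For each period, fix a spanning tree of its graph of meetings. Each tree has at most $n^2$ paths. So w.h.p. every path with $D-1$ nodes in any of these trees contains a relay.

Let $P$ be the number of packets created. None is ever discarded. A move from $u$ to $v$ takes a packet from level $h_u$ to level $h_v+1$; we call $h_u-h_v-1\ge1$ its *drop*. A packet starts at level $M$, and keeps its level while it rests in a stack. So the total drop is at most $MP$.

Consider a period in which some relay is uninformed and no relay becomes informed. Follow the tree path from an informed relay to an uninformed one. It contains a subpath $u_0,\dots,u_r$ with $r\le D$, where $u_0$ is an informed relay, $u_r$ is an uninformed relay, and no other node is a relay.

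For each edge $\{u_{j-1},u_j\}$, choose one of its meetings in the period. Let $\delta_j$ be the value of $h_{u_{j-1}}-h_{u_j}$ just before that meeting. Let $d$ be the total drop in the period. Each $\delta_j$ is at most one plus the drop at its meeting, so $\sum_j\delta_j\le D+d$.

On the other hand, there are at most $d$ moves in the period, and each changes at most two heights by one. The sum of the $\delta_j$ telescopes up to these changes, so $\sum_j\delta_j\ge M-2d$. Therefore $d\ge D=M/4$.

At most $P$ relays become informed during the slide. If some relay is still uninformed at the end, then at least $\tau-P$ periods are of the kind just considered. Hence $(\tau-P)M/4\le MP$, which gives $P\ge\tau/5$.

Finally, there are $O(n/H)$ relays w.h.p. Each stores at most $q$ packets, and each stack has at most $M$. So $P=O(nH\log n)$, which proves the last claim. ∎

Lemma 5 handles a single source. To handle many, we repeatedly halve their number. We call a set of nodes a *cover* if every record is known to one of them.

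**Lemma 6** *Suppose there are at most $q$ records, and a cover of at most $m$ nodes, where $C\log^3n\le m\le201H$. Then in $\tilde O(nH)$ periods we can produce, w.h.p., a cover of at most $m/2$ nodes.*

**Proof.** The nodes of the cover are put in order by $m$ floods, which take $mn=O(nH)$ periods. Each in turn acts as the source of its own set of records, with no targets. We show that it can make this set known to $C(n/m)\log n$ nodes.

Let $\Lambda$ be a large constant times $\log^3n$. We choose the constant in the hypothesis so that $m\ge4\Lambda$. Put

$$X=\lceil\Lambda nH/m\rceil,\qquad R=mH.$$

Run the slide for $5X$ periods. Then at least $X$ distinct packets are stored. If some relay is uninformed, this is Lemma 5. Otherwise, w.h.p. at least $n/(2H)$ relays store $q$ packets each, and $nH/2\ge X$.

Next the stored packets are shuffled, in $q+M$ batches. In batch $j\le q$, each relay puts a copy of its $j$th packet, if it has one, in its register. In batch $q+j$, each node with a stack does the same. All other registers are empty. Each batch is run independently $C\log n$ times, for $R^2$ periods each time. After $R,2R,\dots,R^2$ periods of a run, every node copies the packet in its register.

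Let $N(v)$ be the number of distinct packets copied by node $v$. By Lemma 1, w.h.p. every packet is copied by at least $R/34$ nodes. So

$$\sum_vN(v)\ge XR/34\ge\Lambda nq/34. \tag{3}$$

In one run, node $v$ sees register contents that started from at most $R$ nodes. This set of starting nodes is independent of the random choice of relays. So w.h.p. it contains $O(R/H+\log n)=O(m)$ relays. Counting the two kinds of batches, we get

$$N(v)=O(\log n)\,(qm+MR)=O(mq\log^2n). \tag{4}$$

The nodes with $N(v)<q$ contribute at most $nq$ to (3). By (3), (4) and the choice of $\Lambda$, at least $C(n/m)\log n$ nodes have $N(v)\ge q$. These nodes recover the set of the source.

After all sources have had their turn, each node joins the new cover independently with probability $m/(4n)$. With high probability, at most $m/2$ nodes join, and for each source they include a node that has recovered its set.

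The total number of periods is

$$mn+m\left(5X+O(\log n)(q+M)R^2\right)=\tilde O(nH+m^3q^2).$$

Since $m=O(H)$ and $q^3\le n$, we have $m^3q^2=O(Hq^3)=O(nH)$. ∎

**Lemma 7** *Suppose that at most $q$ records are placed at arbitrary nodes, and that there are at most $n/H$ targets. Then in $\tilde O(n\sqrt q)$ periods, with probability at least $0.98$, every target learns every record.*

**Proof.** We first construct a small cover. The node with the smallest identifier floods a fingerprint seed and a uniformly random number $\tau\in\{1,\dots,nH\}$. For the next $\tau$ periods, whenever two nodes with different sets of records meet, one of them learns one record from the other. Such a record is found by binary search on the keys.

If this process ran for all $nH$ periods, it would have at most $nq$ learning events. So with probability at least $0.99$, period $\tau$ has $g\le100H$ such events.

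Form a graph whose vertices are the successive versions of each node's set during period $\tau$. Join consecutive versions at the same node, and join any two versions that meet. This graph is connected. Delete the $g$ edges between consecutive versions, and the $g$ meetings at which a record is learned. At most $2g+1$ components remain, and the sets within each component are equal. So the nodes end with at most $201H$ distinct sets.

We now select one node for each distinct set, using $201H$ floods. In each flood, the nodes whose fingerprint has not yet been announced submit their fingerprint and identifier, and the smallest pair is selected. The selected nodes form a cover.

We apply Lemma 6 at most $O(\log n)$ times, until the cover has $O(\log^3n)$ nodes. Each of these nodes in turn then sends its set to all targets, by Lemma 5. ∎

### 3.5 Proof of Theorem 1

We show that one run takes $\tilde O(n^{8/7})$ periods, and gives every node the correct sum with probability at least $0.9$.

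*Stage 1.* Follow the register content that starts at a given node, ignoring removal by holders. By Lemma 1, applied to $C\log n$ consecutive blocks of $R_0^2$ periods, it visits at least $R_0/34$ distinct nodes w.h.p. Its path is independent of the choice of holders. So w.h.p. it visits a holder.

By a union bound, every initial value is added to exactly one account. The number of holders is w.h.p. at most $2p_0n=\tilde O(n^{3/7})$. The stage takes $\tilde O(R_0^2)=\tilde O(n^{8/7})$ periods.

*Stage 2.* By Lemma 4, each group of $C\log n$ phases reduces the number of holders to at most $k/2$, w.h.p. So the bound $k$ remains valid, and at most $n^{2/7}$ holders are left at the end. There are $O(\log^2n)$ phases, each of $6aJ=O(n^{8/7})$ periods.

A phase creates at most $k$ new holders, so $\tilde O(n^{3/7})$ nodes are ever holders. By Lemma 2 and Markov's inequality, with probability at least $0.99-o(1)$ the total number of queries is

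$$\tilde O(n^{3/7}\,n^{-1/7})=\tilde O(n^{2/7}).$$

*Stage 3.* We apply Lemma 7 with a suitable square $q=\tilde O(n^{2/7})$. Its hypotheses hold, since $q\le n^{1/3}$ and the number of targets is $\tilde O(n^{3/7})\le n/\sqrt q$. So every former sender learns all queries.

The sum of the accounts now differs from $\sum_ix_i(0)$ by exactly the values in undelivered decisions. Suppose that $i$ addressed a decision to $v$. Then $v$ had replied, so $v$ was a receiver that got the call of $i$. By rule 6, node $v$ recorded the matching query if and only if the decision was not delivered. Hence the senders restore exactly the missing values, and the accounts again sum to $\sum_ix_i(0)$.

The number of holders is now at most $n^{2/7}$ plus the number of queries. A second application of Lemma 7 delivers all accounts to the node with the smallest identifier. The stage takes $\tilde O(n\sqrt q)=\tilde O(n^{8/7})$ periods.

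The failure probability of a run is at most $0.01+2\cdot0.02+o(1)<0.1$. Given the identifiers and the sequence of meetings, the runs are independent. So w.h.p. more than half of them give every node the correct sum. Since a period lasts $B$ steps, the theorem follows. ∎

### 3.6 On the exponent

Suppose each stage is allowed $nL$ periods, and ignore logarithmic factors. Stage 1 leaves $\sqrt{n/L}$ holders. Stage 2 replaces them by $\sqrt n/L^{3/2}$ records. Stage 3 can deliver $L^2$ records. These balance when $L^{7/2}=\sqrt n$, i.e., when $L=n^{1/7}$.

Stage 1 followed by flooding one account at a time would give only $\tilde O(Bn^{4/3})$ steps. That stage uses familiar ideas: Metropolis walks to random landmarks appear in [12] for fixed graphs, and return probabilities on time-varying graphs are studied in [20]. The further gain comes from Lemmas 2–7.

Exchanging a record from the difference of two nodes' sets, as in rule 3 and Lemma 7, is studied in [6,2]. Our use of it in §3.3 does not require any message to reach all nodes. It only requires that few meetings be busy, and that a node's choice of time not affect which meetings are available to it.

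## 4 Concluding remarks

We have shown that exact average consensus with short messages is possible in far less than quadratic time, on any oblivious sequence of graphs that is jointly connected over bounded windows. We have not reached linear time. Information propagation along a path gives a lower bound of order $Bn$, up to logarithmic factors, and we do not know the correct exponent between $1$ and $8/7$. By the calculation in §3.6, delivering $q$ records in $\tilde O(nq^{\beta})$ periods, for $q\le\sqrt n$, would give the exponent $1+\beta/(2+3\beta)$.

The gain has a price. The Metropolis iteration of [22] is deterministic, stores one number per node, and needs no knowledge of $n$ or $B$. Our algorithm has none of these properties. The proofs use the independence of the graphs from the random choices in every stage, so they do not apply to an adversary that watches the execution. The polylogarithmic number of rounds per step is used to reduce to matchings and to find differences between neighbors' states. It would be interesting to obtain the same bound with a constant number of rounds per step.

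## References

[1] Y. Afek, B. Awerbuch, E. Gafni, Y. Mansour, A. Rosén, and N. Shavit. Slide: the key to polynomial end-to-end communication. *Journal of Algorithms*, 22(1):158–186, 1997.

[2] J. Augustine, C. Avin, M. Liaee, G. Pandurangan, and R. Rajaraman. Information spreading in dynamic networks under oblivious adversaries. In *Proceedings of DISC*, 2016.

[3] B. Charron-Bost. Geometric bounds for convergence rates of averaging algorithms. arXiv:2007.04837, 2020.

[4] G. Di Luna and G. Viglietta. Computing in anonymous dynamic networks is linear. In *Proceedings of FOCS*, 2022.

[5] M. Dinitz, J. Fineman, S. Gilbert, and C. Newport. Load balancing with bounded convergence in dynamic networks. In *Proceedings of IEEE INFOCOM*, 2017.

[6] C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola. On the complexity of information spreading in dynamic networks. In *Proceedings of SODA*, 2013.

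[7] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.

[8] M. Elkin and O. Neiman. Efficient algorithms for constructing very sparse spanners and emulators. In *Proceedings of SODA*, 2017.

[9] S. Gilbert, U. Meir, A. Paz, and G. Schwartzman. On the complexity of load balancing in dynamic networks. In *Proceedings of SPAA*, 2021.

[10] T. Götte, K. Hinnenthal, C. Scheideler, and J. Werthmann. Time-optimal construction of overlay networks. In *Proceedings of PODC*, 2021.

[11] B. Haeupler and D. Karger. Faster information dissemination in dynamic networks via network coding. In *Proceedings of PODC*, 2011.

[12] A. Kosowski. Faster walks in graphs: a $\tilde O(n^2)$ time-space trade-off for undirected s-t connectivity. arXiv:1204.1136, 2012.

[13] F. Kuhn, N. Lynch, and R. Oshman. Distributed computation in dynamic networks. In *Proceedings of STOC*, 2010.

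[14] G. Miller, R. Peng, and S. Xu. Parallel graph decompositions using random shifts. In *Proceedings of SPAA*, 2013.

[15] D. Mosk-Aoyama and D. Shah. Fast distributed algorithms for computing separable functions. *IEEE Transactions on Information Theory*, 54(7):2997–3007, 2008.

[16] A. Nedić, A. Olshevsky, A. Ozdaglar, and J. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 54(11):2506–2517, 2009.

[17] A. Olshevsky. Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control. arXiv:1411.4186, 2014.

[18] A. Olshevsky and J. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.

[19] M. Rabin. Efficient dispersal of information for security, load balancing, and fault tolerance. *Journal of the ACM*, 36(2):335–348, 1989.

[20] T. Sauerwald and L. Zanetti. Random walks on dynamic graphs: mixing times, hitting times, and return probabilities. In *Proceedings of ICALP*, 2019.

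[21] G. Varghese and N. Lynch. A tradeoff between safety and liveness for randomized coordinated attack. *Information and Computation*, 128(1):57–71, 1996.

[22] L. Xiao, S. Boyd, and S. Lall. Distributed average consensus with time-varying Metropolis weights. Manuscript, 2006.
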